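\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{claim}{Claim}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\eps}{\varepsilon}

\title[Sharp recovery thresholds for tropical $k$-means++]{Sharp recovery thresholds for tropical $k$-means++ clustering of phylogenetic trees}
\author{Claude}
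\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Lenzen and Weis showed that tropical $k$-means++ sorts a set $\cS$ of binary equidistant trees on $N$ taxa by root split if the relative spread $\eps$ of the node depths is of order $1/(N^4|\cS|\log k)$.
We remove the dependence on $N$: for $\eps\le 1/3$, the failure probability is $O(\eps|\cS|\log k/m_1)$, where $m_1$ is the size of the smallest class.
The constant $1/3$ is best possible.
For all class sizes, we determine the worst-case success probability of the complete algorithm up to an error that vanishes uniformly as $\eps\to0$.
We also treat non-binary trees and answer a question of Lenzen and Weis on recovering combinatorial types.
\end{abstract}

\maketitle

\section{Introduction}

Different genes of the same species often yield different phylogenetic trees.
Before such a collection is summarized by consensus trees, it is therefore split into groups of similar trees.
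A basic test for a clustering method is whether its groups reflect the branching pattern of the trees.
We study this question for the tropical $k$-means++ algorithm of Lenzen and Weis \cite{LW26}, which we recall first.

\smallskip
An equidistant tree on $N\ge3$ taxa is determined by its $n=\binom N2$ leaf-to-leaf distances.
Two such vectors are compared by the \emph{asymmetric tropical distance}
\[
  d_\Delta(x,y)=\sum_{i=1}^n(y_i-x_i)+n\max_i\{x_i-y_i\},
\]
a quasi-metric on $\RR^n/\RR\one$.
Given a finite set $\cS$ of trees, the algorithm looks for centroids $c_1,\dots,c_k$ with small \emph{loss} $\sum_{s\in\cS}\min_i d_\Delta(s,c_i)$.
It starts from the random seeding of Arthur and Vassilvitskii \cite{AV07} and then runs Lloyd's iteration \cite{Llo82} with the tropical medians of Com\u aneci and Joswig \cite{CJ24}.

\smallskip
The \emph{coarse type} of a tree is the partition of the taxa at its root.
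Suppose that $\cS$ consists of binary trees of $k$ coarse types, and that all inner nodes other than the roots have depth in $[\omega,\Omega]$, where $0<\omega<\Omega$.
Put $\eps=\Omega/\omega-1$.
The main theorem of Lenzen and Weis \cite[Theorem 3.11]{LW26} says that the partition by coarse type is found ``in expectation'' if
\begin{equation}\label{eq:LW}
  \eps<\frac{n-N+1}{4n(n-1)(2n-N+1)(2+\log k)\,|\cS|}.
\end{equation}
This means that the expected loss is smaller than the loss of every other partition.\footnote{Inequality \eqref{eq:LW} is the one used in the last step of their proof. The printed hypothesis has $\Omega-\omega$ in place of $2+\log k$, and numerator $n+N-1$. We read this as a misprint, since every dataset satisfies the printed version after rescaling.}
The right-hand side of \eqref{eq:LW} decays like $N^{-4}$.

\subsection{Our contribution}
We show that the number of taxa plays no role.
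Let $m=(m_1,\dots,m_k)$ list the numbers of trees of each coarse type, with $m_1\le\dots\le m_k$, and let $H_k=1+\frac12+\dots+\frac1k$.
If the trees are binary and $\Omega/\omega\le4/3$, then the algorithm returns the partition by coarse type with probability at least
\begin{equation}\label{eq:intro}
  1-\frac{27}{8}\cdot\frac{\eps\,(|\cS|-k)\,H_k}{m_1}
\end{equation}
(Corollary~\ref{cor:binary}).
For a fixed success probability, this enlarges the range \eqref{eq:LW} by a factor of order $N^4m_1$.
For classes of comparable size, the dependence on $|\cS|$ disappears as well.

The result is optimal in two respects.
First, for every ratio $\Omega/\omega>4/3$ there are datasets on which the success probability is zero (Proposition~\ref{prop:sharp}).
Second, for prescribed $m$ the worst-case success probability equals
\begin{equation}\label{eq:intro2}
  \int_0^1\prod_{i=1}^k\bigl(1-x^{m_i/\lambda}\bigr)\,dx+o(1),
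  \qquad\lambda=2\eps(|\cS|-k),
\end{equation}
as $\eps\to0$, uniformly in $k$ and $m$ (Theorem~\ref{thm:worst}).
This formula concerns the complete algorithm.
Its proof rests on a family of trees on which Lloyd's iteration does not repair a bad seeding.

Our recovery theorem (Theorem~\ref{thm:main}) also covers non-binary trees.
If all roots have $r$ children, then $4/3$ is replaced by $(r+2)/(r+1)$.
For arbitrary equidistant trees it is replaced by $1+1/(2n)$.
Both thresholds are sharp as $N\to\infty$.

Finally, Lenzen and Weis ask in their outlook whether a lower bound on the inner edge lengths and an upper bound on the depths can ensure recovery of the full combinatorial types.
We show that this is possible if and only if $N$ or $N+1$ is a power of two (Proposition~\ref{prop:comb}).

\subsection{Structure of the paper}
Section~\ref{sec:prelim} fixes coordinates and records what we need about medians.
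Section~\ref{sec:kmeans} contains the recovery theorem, the sharpness of its thresholds and the result on combinatorial types.
Formula \eqref{eq:intro2} is proved in Section~\ref{sec:worst}.
Section~\ref{sec:outlook} lists what remains open.

\subsection{Related work}
The distance $d_\Delta$ goes back to Amini and Manjunath \cite{AM10}.
Its Fermat--Weber points were studied in \cite{CJ24}, and their robustness by Com\u aneci and Plastria \cite{CP23}.
We know of no recovery guarantee for tropical $k$-means++ other than that of \cite{LW26}.

That guarantee is derived from a bound on the \emph{competitive factor}, the ratio of the loss to the optimal loss.
For metric and Euclidean clustering, such bounds were recently sharpened by Kaplan and Naori \cite{KN26} and by Reddy \cite{Red26}.
This route cannot give \eqref{eq:intro}, because in our range the partition by coarse type need not minimize the loss (Remark~\ref{rem:notopt}).

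Instead, we estimate the probability that every class receives one seed.
This strategy is well known for separated Euclidean data; see Ostrovsky, Rabani, Schulman and Swamy \cite{ORSS12}, Jaiswal and Garg \cite{JG12} and K{\l}opotek \cite{Klo17}.
Exponential clocks were applied to $k$-means++ by Makarychev, Reddy and Shan \cite{MRS20}, and they are a classical tool for the coupon collector's problem \cite{Hol86}.

\section{Equidistant trees in tropical coordinates}\label{sec:prelim}

All trees are rooted and equidistant, with leaves labelled by a set $X$ of $N$ taxa.
Inner edges have positive length, and inner nodes have at least two children.
The \emph{depth} of a node is its distance from the root.
A \emph{cherry} is a pair of leaves that are the only children of their parent, and its depth is the depth of that parent.

\subsection{Depth vectors}
We identify a tree with the vector $t\in\RR^n$ whose entry $t_e$, for a pair $e\subseteq X$, is the depth of the most recent common ancestor of $e$.
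Modulo $\RR\one$, the vector of leaf-to-leaf distances is $-2t$.
Write $\bar t$ for the mean of the entries of $t$.
In these coordinates $d_\Delta$ becomes $2nD$, where
\begin{equation}\label{eq:D}
  D(s,t)=M+\bar s-\bar t=\frac1n\sum_e(M+s_e-t_e),\qquad M=\max(t-s).
\end{equation}
The factor $2n$ does not affect the algorithm, so we work with $D$.
We represent each point of $\RR^n/\RR\one$ by the vector whose smallest entry is $0$.
Trees have this form already, and for such vectors $M\ge0$.

The summands in \eqref{eq:D} are nonnegative, and the largest one is
\begin{equation}\label{eq:sym}
  \max(t-s)+\max(s-t)=D(s,t)+D(t,s)\le nD(s,t).
\end{equation}
Since \eqref{eq:D} expresses $nD(s,c)$ as the $\ell^1$-norm of a vector in $s-c+\RR\one$, we also have
\begin{equation}\label{eq:l1}
  D(s,c)+D(t,c)\ge\frac1n\min_{x\in\RR}\|s-t+x\one\|_1\qquad\text{for all }c.
\end{equation}
Moving one argument of $D$ by at most $\xi$ in each coordinate changes its value by at most $2\xi$.

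\subsection{Tropical medians}
By a \emph{median} of a finite nonempty set $K$ we mean any minimizer $c$ of $\sum_{s\in K}D(s,c)$.
The tropical median consensus tree is one such point, and our results hold for every choice.
Medians lie in the tropical convex hull of $K$ \cite[Theorem 4]{CJ24}.
We need the following consequence, and include the short argument.

\begin{lemma}\label{lem:median}
If $c$ is a median of $K$, then there is $t\in K$ such that $\min_{s\in K}s\le c\le t$ holds coordinatewise.
\end{lemma}

\begin{proof}
Let $M_s=\max(c-s)\ge0$ and $c'=\min_{s\in K}(s+M_s\one)$.
Then $c'\ge c$ and $\max(c'-s)\le M_s$.
Hence $D(s,c')\le D(s,c)-(\bar c'-\bar c)$ for all $s\in K$, and minimality forces $c'=c$.
This gives the lower bound.
At a coordinate $e$ with $c_e=0$, some $t\in K$ has $t_e+M_t=0$.
Thus $M_t=0$, that is, $c\le t$.
\end{proof}

\section{Recovery by tropical $k$-means++ clustering}\label{sec:kmeans}

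Throughout, $\cC=\{C_1,\dots,C_k\}$ is the partition of $\cS$ that we wish to recover.
We call its members \emph{classes}, and keep the word \emph{cluster} for the sets formed by the algorithm.
We write $m_i=|C_i|$, assume $m_1\le\dots\le m_k$, and put
\[
  \sigma=|\cS|-k=\sum_{i=1}^k(m_i-1).
\]

\subsection{Lloyd's iteration}
The initial centroids are $k$ elements of $\cS$, called \emph{seeds}.
The \emph{A-step} assigns each $s\in\cS$ to a centroid $c$ minimizing $D(s,c)$, with ties broken by any fixed rule.
The \emph{M-step} replaces the centroid of each nonempty cluster by a median of that cluster.
The two steps alternate until an A-step changes nothing.
Neither step increases the loss.

A \emph{box} is a product of closed intervals in $\RR^n$.

\begin{lemma}\label{lem:lloyd}
Let $Q_i\supseteq C_i$ be boxes such that $D(s,v)<D(s,w)$ for all $s,v\in Q_i$ and $w\in Q_j$ with $j\ne i$.
If every class contains one seed, then the algorithm returns $\cC$.
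\end{lemma}

\begin{proof}
The first A-step produces $\cC$.
By Lemma~\ref{lem:median}, the new centroid of $C_i$ lies in $Q_i$.
So the second A-step produces $\cC$ again.
\end{proof}

\subsection{$k$-means++ seeding}
Let $Z$ be the set of seeds chosen so far.
The next seed is $s\in\cS$ with probability proportional to $g(s)=\min_{z\in Z}D(s,z)$, where $g\equiv1$ if $Z$ is empty.

Let $T_1,\dots,T_k$ be independent exponential random variables with rates $m_1,\dots,m_k$.
Their maximum is the time a coupon collector needs to see every class if each tree arrives at rate one.
We set $\Phi_m(0)=1$ and, for $\lambda>0$,
\[
  \Phi_m(\lambda)=\EE\exp\bigl(-\lambda\max_iT_i\bigr)=\int_0^1\prod_{i=1}^k\bigl(1-x^{m_i/\lambda}\bigr)\,dx .
\]
The maximum of $j$ independent exponential variables of rate $\mu$ is distributed as a sum of independent exponential variables of rates $\mu,2\mu,\dots,j\mu$.
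Comparing with this case gives $\EE\max_iT_i\le H_k/m_1$ and, for every $j\le k$,
\begin{equation}\label{eq:Phi}
  1-\frac{\lambda H_k}{m_1}\le\Phi_m(\lambda)\le\prod_{i=1}^j\Bigl(1+\frac{\lambda}{im_j}\Bigr)^{-1}\le\frac{m_j}{\lambda H_j}.
\end{equation}
From $e^{-x}-e^{-(1+a)x}\le axe^{-x}\le a$ we also get
\begin{equation}\label{eq:Phi2}
  0\le\Phi_m(\lambda)-\Phi_m((1+a)\lambda)\le a\qquad\text{for }a\ge0.
\end{equation}

\begin{proposition}\label{prop:seed}
Let $\delta,\theta>0$.
Suppose that $D(s,t)+D(t,s)\le2\theta\delta$ whenever $s,t$ lie in the same class, and that $D(s,t)\ge\delta$ otherwise.
Then every class receives a seed with probability at least $\Phi_m(\kappa\sigma)$, where $\kappa=\theta(1+\theta/8)$.
\end{proposition}

\begin{proof}
Rescale so that $\delta=1$.
For $s\in C_i$ put $W(s)=\sum_{t\in C_i}D(t,s)$.

\begin{claim}
Suppose that $Z\cap C_i=\emptyset$, and condition on the next seed $s$ falling into $C_i$.
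Then $\EE W(s)\le\kappa(m_i-1)$.
\end{claim}

\noindent\emph{Proof of claim.}
Take distinct $s,t\in C_i$, named so that $x=D(s,t)$ is at most $y=D(t,s)$.
We have $g(s),g(t)\ge1$, and $g(s)-g(t)\le x$ by the triangle inequality.
Therefore
\begin{align*}
  g(s)y+g(t)x&=\tfrac12(g(s)+g(t))(x+y)+\tfrac12(g(s)-g(t))(y-x)\\
  &\le\theta(g(s)+g(t))+x(\theta-x)\ \le\ \kappa(g(s)+g(t)),
\end{align*}
because $x(\theta-x)\le\theta^2/4$.
Summing over all pairs yields $\sum_{s\in C_i}g(s)W(s)\le\kappa(m_i-1)\sum_{s\in C_i}g(s)$, which is the claim.

\smallskip
For $I\subseteq\{1,\dots,k\}$ and $x\ge0$ let $\phi_I(x)=\EE\exp(-x\max_{i\in I}T_i)$, with $\phi_\emptyset=1$.
This function is convex and nonincreasing in $x$, and $\phi_{I\setminus i}\ge\phi_I$.
For $I\ne\emptyset$, conditioning on the smallest $T_i$ gives
\begin{equation}\label{eq:rec}
  x\phi_I(x)=\sum_{i\in I}m_i\bigl(\phi_{I\setminus i}(x)-\phi_I(x)\bigr).
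\end{equation}

\begin{claim}
Suppose that the seeds in $Z$ lie in distinct classes, and let $I$ index the classes without a seed.
Then the conditional probability that every class receives a seed is at least $\phi_I(x_Z)$, where
$x_Z=\sum_{z\in Z}W(z)+\kappa\sum_{i\in I}(m_i-1)$.
\end{claim}

\noindent\emph{Proof of claim.}
We use induction on $|I|$, the case $I=\emptyset$ being trivial.
Write $x=x_Z$.
For $i\in I$, the class $C_i$ has weight $G_i=\sum_{s\in C_i}g(s)\ge m_i$.
The remaining classes have total weight at most $\sum_{z\in Z}W(z)\le x$.
Given that the next seed $s$ falls into $C_i$ with $i\in I$, Claim~1 shows that $\EE x_{Z\cup\{s\}}\le x$.
By induction and Jensen's inequality, the probability in question is at least
\[
  \frac{\sum_{i\in I}G_i\,\phi_{I\setminus i}(x)}{x+\sum_{i\in I}G_i}.
\]
This is at least $\phi_I(x)$, since $\sum_{i\in I}G_i(\phi_{I\setminus i}(x)-\phi_I(x))\ge x\phi_I(x)$ by \eqref{eq:rec}.

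\smallskip
The proposition is the case $Z=\emptyset$ of Claim~2.
\end{proof}

\subsection{Coarse type}
Scaling all trees by a common factor does not affect the algorithm, so from now on $\omega=1$.

\begin{definition}
Let $\eps>0$.
A tree is \emph{$\eps$-narrow} if all its inner nodes other than the root have depth in $[1,1+\eps]$.
The \emph{coarse type} of a tree is the partition of $X$ into the leaf sets below the children of the root.
For a partition $\cX$ with at least two blocks, $Q_\cX$ is the box of all $t\in\RR^n$ with $t_e=0$ if $\cX$ separates the pair $e$, and $t_e\in[1,1+\eps]$ otherwise.
\end{definition}

Every $\eps$-narrow tree of coarse type $\cX$ lies in $Q_\cX$.
The next lemma takes the place of \cite[Lemmas 3.9 and 3.10]{LW26}.
Its last inequality compares two centroids directly, which is what gives the sharp constant.

\begin{lemma}\label{lem:dist}
Let $\eps<1$ and $\cX\ne\cY$, and let $s,v\in Q_\cX$ and $w\in Q_\cY$.
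\begin{enumerate}
\item We have $D(s,v)+D(v,s)\le2\eps$ and $D(s,w)\ge1/n$.
\item If $\cX$ has at most $r$ blocks and $\cY$ does not refine $\cX$, then
\[
  D(s,w)>\frac{1-\eps}{r}\qquad\text{and}\qquad D(s,w)-D(s,v)>\frac{1-\eps}{r}-\eps .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Part (1) follows from \eqref{eq:sym}, because $\|s-v\|_\infty\le\eps$ and $\|s-w\|_\infty\ge1$.

For (2), let $F$ be the set of pairs that are separated by $\cX$ but not by $\cY$.
It is nonempty, so $M=\max(w-s)\ge1$.
A block $Y$ of $\cY$ is cut by $\cX$ into at most $r$ parts.
By the Cauchy--Schwarz inequality, it contains at most $\frac12(1-\frac1r)|Y|^2$ pairs of $F$.
Since $|Y|\le N-1$, we have $\sum_Y|Y|^2\le(N-1)N=2n$.
Hence at least $n/r$ pairs lie outside $F$.

Now consider the numbers $M+v_e-w_e$.
If $e\in F$, then $v_e=s_e=0$, so the number is nonnegative.
If $e\notin F$, then $w_e=0$ or $v_e\ge1$, so the number is at least $1-\eps$.
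It is strictly larger on the pairs separated by $\cY$.
Averaging gives $M+\bar v-\bar w>(1-\eps)/r$, and therefore
\[
  D(s,w)-D(s,v)=M+\bar v-\bar w-\max(v-s)>\frac{1-\eps}{r}-\max(v-s).
\]
The first assertion is the case $v=s$.
The second follows from $\max(v-s)\le\eps$.
\end{proof}

We can now prove the recovery theorem.

\begin{theorem}\label{thm:main}
Let $\cS$ be a finite set of $\eps$-narrow trees on the same taxa, and let $\cC$ be its partition by coarse type.
Assume one of the following.
\begin{enumerate}
\item Every root has at most $r$ children, no coarse type in $\cS$ refines another one, and $\eps\le1/(r+1)$. In this case put $\theta=r\eps/(1-\eps)$.
\item We have $\eps<1/(2n)$. In this case put $\theta=n\eps$.
\end{enumerate}
Then Lloyd's iteration returns $\cC$ whenever every class contains a seed, and tropical $k$-means++ returns $\cC$ with probability at least
\[
  \Phi_m\bigl(\theta(1+\theta/8)(|\cS|-k)\bigr).
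\]
\end{theorem}

\begin{proof}
We apply Lemma~\ref{lem:lloyd} to the boxes $Q_\cX$.
In case (1), its hypothesis holds by Lemma~\ref{lem:dist}(2), since $(1-\eps)/r\ge\eps$.
In case (2) it holds by Lemma~\ref{lem:dist}(1), since $2\eps<1/n$.
By Lemma~\ref{lem:dist} again, Proposition~\ref{prop:seed} applies with $\delta=(1-\eps)/r$ and $\delta=1/n$ respectively, and with $\theta=\eps/\delta$.
\end{proof}

The condition on refinements is automatic if all roots have the same number of children.

\begin{corollary}\label{cor:binary}
If $\cS$ consists of $\eps$-narrow binary trees and $\eps\le1/3$, then tropical $k$-means++ returns the partition by coarse type with probability at least
\[
  \Phi_m\bigl(\tfrac{27}{8}\eps\sigma\bigr)\ \ge\ 1-\frac{27}{8}\cdot\frac{\eps\,(|\cS|-k)\,H_k}{m_1}.
\]
\end{corollary}

\begin{proof}
For $r=2$ we have $\theta\le3\eps\le1$. Now use \eqref{eq:Phi}.
\end{proof}

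In particular, under the hypothesis \eqref{eq:LW} the failure probability is less than $1/(2n(n-1))$.

The probability in Theorem~\ref{thm:main} is always positive.
Beyond the two thresholds it can be zero, and no other seeding would help.

\begin{proposition}\label{prop:sharp}
In each of the following cases and for all large $N$, there is a set of $\eps$-narrow trees of two coarse types such that Lloyd's iteration does not return $\cC$ from any initial centroids.
\begin{enumerate}
\item The numbers $r\ge2$ and $\eps>1/(r+1)$ are fixed, every root has $r$ children, and every other inner node has two.
\item We have $\eps=\alpha/n$ for a fixed $\alpha>1/2$, and the trees are unrestricted.
\end{enumerate}
\end{proposition}

\begin{proof}
We first find $\eps$-narrow trees $u,v$ of one coarse type $\cX$ and $w$ of another with
\begin{equation}\label{eq:bad}
  D(u,v)>D(u,w).
\end{equation}
In the following descriptions, a pair has entry $0$ if the coarse type separates it, and entry $1$ if nothing else is said.

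For (1), let $X=A_1\sqcup\dots\sqcup A_r\sqcup\{x_1,\dots,x_{r-1}\}$, where the sizes of the $A_i$ differ by at most one, and fix $y\in A_1$.
Let $\cX$ have the blocks $A_1\cup\{x_1,\dots,x_{r-1}\},A_2,\dots,A_r$.
The tree $u$ has entry $1+\eps$ on all pairs inside some $A_i$.
The tree $v$ has entry $1+\eps$ on $\{x_1,y\}$.
The tree $w$ has the blocks $\{x_1\},\dots,\{x_{r-1}\},\bigcup_iA_i$, and entry $1+\eps$ on all pairs inside some $A_i$.
Then $\max(v-u)=\eps$ and $\max(w-u)=1$.
As $N\to\infty$, the means $\bar u,\bar v,\bar w$ tend to $(1+\eps)/r$, $1/r$ and $1+\eps/r$.
So $D(u,v)\to\eps(r+1)/r$ and $D(u,w)\to1/r$, which gives \eqref{eq:bad}.

For (2), let $X=A\sqcup\{x,a,b\}$ and $\cX=\{A\cup\{x\},\{a,b\}\}$, and fix $y\in A$.
Let $u$ have entry $1+\eps$ inside $A$, and let $v$ have entry $1+\eps$ on $\{x,y\}$.
Let $w$ arise from $u$ by setting the entry of $\{a,b\}$ to $0$.
Then $D(u,v)=(2-o(1))\eps$ and $D(u,w)=1/n$, which again gives \eqref{eq:bad}.

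Any $\eps$-narrow tree can be approximated by infinitely many $\eps$-narrow trees of the same coarse type that are binary below the root.
To see this, move the depths into $(1,1+\eps)$ and resolve the nodes by short edges.
Using such approximations with error at most $\xi$ per coordinate, let one class consist of a tree near $u$ and $n$ trees near $v$.
Let the other class consist of one tree near $w$.

We argue as for the majority rule in \cite{CP23}.
Comparing a median $c$ of the larger class with $v$ gives
\[
  nD(v,c)+D(u,c)\le D(u,v)+4(n+1)\xi .
\]
By the triangle inequality and \eqref{eq:sym}, we have $D(u,c)\ge D(u,v)-(n-1)D(v,c)$.
Hence $D(v,c)\le4(n+1)\xi$, and so $D(u,c)\ge D(u,v)-4n^2\xi$.
For small $\xi$, the tree near $u$ is therefore strictly closer to the median of the other class, by \eqref{eq:bad}.
Thus the iteration cannot stop at $\cC$.
\end{proof}

\subsection{Combinatorial type}
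Lenzen and Weis ask about binary trees in which, for any three taxa, the largest and the smallest pairwise distance differ by more than some $\zeta>0$.
Equivalently, all inner edges are longer than $\zeta/2$.
Their question is whether $\zeta$ and an upper bound $\Omega$ on the depths of the inner nodes can be chosen so that the partition by combinatorial type is recovered.

We scale so that $\zeta=2$, and call such trees \emph{admissible}.
Let $p=\lceil\log_2N\rceil$, and let the \emph{level} of a node be the number of edges between it and the root.
Every binary tree has an inner node of level $p-1$, and some have none of level $p$.
So admissible trees exist if and only if $\Omega=p-1+\eps$ with $\eps>0$.

\begin{proposition}\label{prop:comb}
Let $\Omega=p-1+\eps$ with $\eps>0$, and let $\cC$ denote the partition by combinatorial type.
\begin{enumerate}
\item Let $N\in\{2^p-1,2^p\}$ and $\eps<1/4$. On every finite set of admissible trees, tropical $k$-means++ returns $\cC$ with probability at least $\Phi_m(\theta(1+\theta/8)\sigma)$, where $\theta=\eps/(1-2\eps)$.
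\item For all other $N$, all $\eps>0$ and all $q\ge1$, there is a set of $2q+1$ admissible trees with $k=2$ on which this probability is $O(1/q)$. The implied constant depends only on $N$.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) All $N-1\ge2^p-2$ inner nodes have level at most $p-1$.
Hence the tree is the complete binary tree with $2^p$ leaves, with one cherry replaced by a leaf if $N=2^p-1$.
So all trees have the same unlabelled shape, and every inner node lies on a path from the root to an inner node of level $p-1$.
It follows that an inner node of level $j$ has depth in $[j,j+\eps]$.

Each class is therefore contained in a box $\{t:\ell\le t\le\ell+\eps\one\}$, where the integer vector $\ell$ lists the levels of the most recent common ancestors.
The vectors $\ell\ne\ell'$ of two classes have the same mean, so $\max(\ell'-\ell)\ge1$.
By \eqref{eq:D}, points of different boxes have distance at least $1-2\eps$.
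Within a box we have $D(s,t)+D(t,s)\le2\eps<1-2\eps$.
Now apply Lemma~\ref{lem:lloyd} and Proposition~\ref{prop:seed}.

(2) Here $2^{p-1}<N\le2^p-2$, so $p\ge3$.
In the complete binary tree with $2^{p-1}$ leaves, fix a cherry $e$ and replace $N-2^{p-1}$ leaves outside $e$ by cherries.
Let $u$ be this tree with all inner edges of length $1$.
Let $v$ arise from $u$ by moving $e$ from depth $p-2$ to depth $p-1$.
Let $w$ be a relabelling of $u$ of a different combinatorial type.
Multiplying by factors slightly larger than $1$, choose $q$ admissible trees near $u$, another $q$ near $v$ and one near $w$, with error at most $1/q$ per coordinate.

With probability $1-O(1/q)$, one seed is near $u$ and the other is near $v$.
The loss is then $O(1)$, and it never increases.
By \eqref{eq:l1} we have $D(u,c)+D(v,c)\ge1/n$ for all $c$, so $\cC$ has loss at least $q/n-O(1)$.
For large $q$, it is therefore not returned from such seeds.
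\end{proof}

\section{Worst-case datasets}\label{sec:worst}

Let $0<\eps\le1/3$.
Consider all sets of $\eps$-narrow binary trees, on any number of taxa, whose partition $\cC$ by coarse type has class sizes $m$.
Let $\rho(m,\eps)$ be the infimum, over these sets, of the probability that tropical $k$-means++ returns $\cC$.
To bound $\rho$ from above it is not enough to show that the seeding misses a class, since Lloyd's iteration might correct this.
We construct trees on which the iteration can be controlled.

\subsection{A family of trees}
Fix $m$ and an index $h$, and call $C_h$ the \emph{hub}.
Let $X=A\sqcup B\sqcup\{x_1,\dots,x_k\}$ with $|A|=|B|=L$.
The coarse type of the hub splits $\{x_h\}$ from the other taxa.
For $i\ne h$, the coarse type of $C_i$ splits $A\cup\{x_i\}$ from the other taxa.
Let $\beta_i\in\{0,1\}^n$ indicate the pairs that the $i$th type does not separate.
Note that
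\begin{equation}\label{eq:private}
  \text{the $L$ pairs $\{x_i,b\}$ with $b\in B$ are separated by the $i$th type and by no other.}
\end{equation}

For each tree $s$ to be constructed, fix a number $\eps_s\in(0,\eps]$, independent of $L$, and a pair $e_s$.
The numbers are distinct, and so are the pairs.
For $s$ in the hub, $e_s$ has one element in $A$ and one in $B$.
For all other trees, $e_s\subseteq A$.
Let $s$ be a binary tree of the prescribed coarse type in which $e_s$ is a cherry of depth $1+\eps_s$, and all other inner nodes except the root have depth in $[1,1+1/n]$.

In this subsection, $L$ is large and $o(1)$ refers to $L\to\infty$.
We have $n=2L^2+O(L)$.
Hence $\bar s=1+o(1)$ in the hub, and $\bar s=\frac12+o(1)$ outside it.
From \eqref{eq:D} and \eqref{eq:private} we obtain, for distinct $s\in C_i$ and $t\in C_j$,
\begin{equation}\label{eq:table}
  D(s,t)=o(1)+\begin{cases}
    \eps_t&\text{if }i=j,\\
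    \frac12+\eps_t&\text{if }i\ne j=h,\\
    \frac32&\text{if }h=i\ne j,\\
    1&\text{otherwise.}
  \end{cases}
\end{equation}
Indeed, up to $o(1)$ the maximum of $t-s$ is $\eps_t$ in the first case, $1+\eps_t$ in the second, and $1$ in the last two.

\begin{lemma}\label{lem:mixed}
Let $K\subseteq\cS$ consist of $a$ trees of the hub and $b$ other trees, and let $c$ be a median of $K$.
Then $D(s,c)\le\frac12+o(1)$ for all $s\in K$.
If $a>b$, then $D(s,c)=o(1)$ for all $s\in K\cap C_h$.
\end{lemma}

\begin{proof}
Let $c'$ indicate the pairs inside $A\cup B$, and let $c''$ indicate the pairs inside $A$ or inside $B$.
Up to $o(1)$, a tree of the hub has distance $0$ to $c'$ and $\frac12$ to $c''$.
For the other trees these values are exchanged.
Hence $\sum_{s\in K}D(s,c)\le\frac12\min\{a,b\}+o(1)$.

Let $s\in C_h$ and $t\notin C_h$.
Then $s-t\ge1$ on the $L^2$ pairs between $A$ and $B$, and $s-t\le1/n$ on the $L(L-1)$ pairs inside $A$ or inside $B$.
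By \eqref{eq:l1}, we get $D(s,c)+D(t,c)\ge\frac12-o(1)$.

Now form $\min\{a,b\}$ disjoint couples of this kind in $K$.
By the two bounds, each couple contributes $\frac12+o(1)$ to the sum, and each remaining tree contributes $o(1)$.
If $a>b$, the couples can be chosen to avoid any given tree of the hub.
\end{proof}

\begin{lemma}\label{lem:stuck}
Let $L$ be sufficiently large.
Suppose that the hub contains a seed, and that one of the following holds.
\begin{enumerate}
\item Some class other than the hub contains at least two seeds.
\item The hub contains at least two seeds, and the classes without a seed contain fewer than $m_h/2$ trees in total.
\end{enumerate}
Then Lloyd's iteration does not return $\cC$.
\end{lemma}

\begin{proof}
In each class with a seed, call the seed $t$ with the smallest $\eps_t$ the \emph{leader}, and call the other seeds \emph{spare}.
By \eqref{eq:table} and $\frac12+\eps<1$, the first A-step has the following outcome.
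Every spare seed forms a cluster by itself.
The other trees of a class with a seed join its leader.
All classes without a seed join the leader of the hub.

A spare seed $t$ that has been alone so far does not leave its cluster.
Indeed, every other centroid $c$ is then a median of a set not containing $t$.
By Lemma~\ref{lem:median}, the entry of $c$ at $e_t$ is at most $1+1/n$.
So $c\ne t$ and $D(t,c)>0$.

\setcounter{claim}{0}
\begin{claim}
If $j\ne h$ and $C_j$ contains a seed, then the clusters inside $C_j$ never change.
\end{claim}

\noindent\emph{Proof of claim.}
Suppose that they are unchanged up to some M-step.
Each centroid is then a median of a subset of $C_j$ or of a subset of $\cS\setminus C_j$.
We call it inner or outer accordingly.

Let $s\in C_i$ with $i\ne j$, and let $c$ be inner.
By Lemma~\ref{lem:median}, $\beta_j\le c\le t$ for some $t\in C_j$.
So $\bar c=\frac12+o(1)$, and $\max(c-s)\ge1$ by \eqref{eq:private}.
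This gives $D(s,c)\ge1-o(1)$.
By Lemma~\ref{lem:mixed}, the tree $s$ is closer to its current centroid, so it does not move to $c$.

Now let $s\in C_j$ lie in the cluster of the leader.
All $t\in C_j$ satisfy $D(t,\beta_j)\le2/n$.
Hence $s$ has distance at most $2m_j/n$ to its current centroid.
Its distance to a spare seed $t\in C_j$ is $\eps_t+o(1)$, which is larger.
An outer centroid $c$ satisfies $0\le c\le t$ for some $t\in C_i$ with $i\ne j$.
On the $L$ pairs in \eqref{eq:private} we have $c_e=0$ and $s_e\ge1$.
So \eqref{eq:D} gives $D(s,c)\ge L/n>2m_j/n$.
Thus $s$ does not move, and the claim follows.

\smallskip
The claim settles case (1).
In case (2), let the cluster $K$ of the hub's leader consist of $a$ trees of the hub and $b<m_h/2$ others.
The total number of spare seeds equals the number of classes without a seed, which is at most $b$.
Hence $a\ge m_h-b>b$.
By Lemma~\ref{lem:mixed} and \eqref{eq:table}, every tree of $K$ is closer to the median of $K$ than to any spare seed of the hub.
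Together with the claim, this shows that the second A-step changes nothing.
The iteration stops with the hub divided.
\end{proof}

\begin{remark}\label{rem:notopt}
Take three vectors $\beta_1,\beta_2,\beta_3$ as above, none belonging to the hub.
Let $\cS$ consist of close binary approximations of $\beta_1$, $(1+\eps)\beta_1$, $\beta_2$ and $\beta_3$, so that $k=3$.
By \eqref{eq:l1}, the partition by coarse type has loss at least $\eps/2-o(1)$.
Separating the first two trees and joining the last two, with centroid $c''$, gives loss $o(1)$.
So the competitive factor of $\cC$ is unbounded as $N\to\infty$.
Nevertheless, by Corollary~\ref{cor:binary}, the algorithm returns $\cC$ with probability at least $1-7\eps$.
\end{remark}

\subsection{The worst-case probability of recovery}
It remains to estimate how often the seeds are as in Lemma~\ref{lem:stuck}.

\begin{theorem}\label{thm:worst}
There is an absolute constant $c_0$ such that, for all $k$, all class sizes $m$ and all $0<\eps\le1/3$,
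\[
  \Phi_m(2\eps\sigma)-c_0\eps\ \le\ \rho(m,\eps)\ \le\ \Phi_m(2\eps\sigma)+\frac{c_0}{\sqrt{\log(1/\eps)}}.
\]
\end{theorem}

\begin{proof}
For $r=2$ we have $\theta(1+\theta/8)=2\eps(1+O(\eps))$ in Theorem~\ref{thm:main}.
So the lower bound follows from \eqref{eq:Phi2}.
For the upper bound we may assume $\sigma>0$.
Put $\lambda=2\eps\sigma$.

\setcounter{claim}{0}
\begin{claim}
For every index $h$,
\[
  \rho(m,\eps)\le\Phi_m(\lambda)+2\eps+\frac{\lambda}{m_h}+2\eps\sum_{i=1}^k\frac{m_i-1}{m_i}+\min\Bigl\{\frac{m_h-1}{\sigma},\,4\eps k\Bigr\}.
\]
\end{claim}

\noindent\emph{Proof of claim.}
Use the trees above with hub $C_h$.
Let $L\to\infty$, and afterwards let all $\eps_s\to\eps$.
The law of the seeds depends continuously on the distances \eqref{eq:table}.
It therefore suffices to bound the probability that the hypothesis of Lemma~\ref{lem:stuck} fails when these distances are exactly $\eps$, $\frac12+\eps$, $\frac32$ and $1$.

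Call a seed a \emph{repeat} if its class already has one, and put $\tau=2\eps/(1+2\eps)\in[\eps,2\eps]$.
The class of the first seed is chosen with weights $m_i$.
After that, and up to the first repeat, the weights are proportional to the following.
\begin{itemize}
\item While the hub has no seed, it has weight $\frac32m_h$. Any other class $C_i$ has weight $m_i$ if it has no seed, and $\eps(m_i-1)$ if it has one.
\item Once the hub has a seed, $C_i$ has weight $m_i$ if it has no seed, and $\tau(m_i-1)$ if it has one.
\end{itemize}

We use these weights as rates in continuous time.
Take $T_1,\dots,T_k$ as before, and independent Poisson processes $\Pi_i$ of rates $\tau(m_i-1)$.
For $i\ne h$, the class $C_i$ gets its first seed at time $T_i$.
The hub gets its first seed at time $T_h$, or earlier through an extra clock of rate $m_h/2$ that starts with the first seed.
A point of $\Pi_i$ is ignored while $C_i$ has no seed.
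Otherwise it produces a repeat in $C_i$, with certainty if the hub has a seed and with probability $\eps/\tau$ if not.
This reproduces the seeding until the first repeat or the $k$th seed.

Let $R_i\in(0,\infty]$ be the first point of $\Pi_i$.
Then $R=\min_iR_i$ is exponential with rate $\tau\sigma$.
Using \eqref{eq:Phi2}, we have
\begin{gather*}
  \Pr[R\ge\max\nolimits_iT_i]=\Phi_m(\tau\sigma)\le\Phi_m(\lambda)+2\eps,\\
  \Pr[R\le T_h]\le\frac{\lambda}{m_h},\qquad
  \Pr[R_i\le T_i\text{ for some }i]\le2\eps\sum_{i=1}^k\frac{m_i-1}{m_i}.
\end{gather*}
Suppose that none of these three events occurs.
Then the first repeat happens at time $R$, when the hub has a seed and some class has none.
In particular, it is among the $k$ seeds.
Whatever the later seeds are, Lemma~\ref{lem:stuck} applies, with one possible exception.
The exception is that $R=R_h$ and that the classes without a seed at time $R$ contain at least $m_h/2$ trees.

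This exception has probability at most $\Pr[R=R_h]=(m_h-1)/\sigma$.
It also has probability at most $4\eps k$, since each of the $k$ seeds is such a repeat with conditional probability at most $\tau m_h/(m_h/2)\le4\eps$.
This proves the claim.

\begin{claim}
We have $\displaystyle\rho(m,\eps)\le\Phi_m(\lambda)+O(\sqrt\eps)+\frac{4}{\Phi_m(\lambda)\log(1/\eps)}$.
\end{claim}

\noindent\emph{Proof of claim.}
Let $J=\lceil\eps^{-1/2}\rceil$.
If $k\le2J$, take $h=k$.
As $\sigma\le km_k$, the last three terms in Claim~1 sum to at most $8\eps k=O(\sqrt\eps)$.

If $k>2J$, take $h=J$.
Then $\sigma\ge J(m_J-1)$ and $\sum_i(m_i-1)/m_i\le J+\sigma/m_J$.
So the last three terms sum to at most $2\lambda/m_J+2\eps J+1/J$.
By \eqref{eq:Phi} we have $\lambda/m_J\le1/(\Phi_m(\lambda)H_J)$, and $H_J\ge\frac12\log(1/\eps)$.
The claim follows.

\smallskip
To finish, put $\gamma=1/\sqrt{\log(1/\eps)}<1$.
If $\Phi_m(\lambda)\ge\gamma$, then Claim~2 gives the upper bound.
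Otherwise choose $\eps'\in(0,\eps)$ with $\Phi_m(2\eps'\sigma)=\gamma$.
Every $\eps'$-narrow tree is $\eps$-narrow, so $\rho(m,\eps)\le\rho(m,\eps')$.
Claim~2 for $\eps'$ bounds the latter by $5\gamma+O(\sqrt\eps)=O(\gamma)$.
\end{proof}

\begin{example}
Let all classes have the same size $\mu\ge2$, and let $\eps=\alpha/(k\log k)$ with $\alpha$ fixed.
Then
\[
  \rho(m,\eps)\longrightarrow e^{-2\alpha(1-1/\mu)}\qquad\text{as }k\to\infty .
\]
Next fix $k$, let all classes but one be singletons, and let $\eps=\alpha/|\cS|$.
Then
\[
  \rho(m,\eps)\longrightarrow\prod_{j=1}^{k-1}\frac{j}{j+2\alpha}\qquad\text{as }|\cS|\to\infty .
\]
So neither the factor $H_k$ nor the factor $(|\cS|-k)/m_1$ can be removed from \eqref{eq:intro}.
\end{example}

\section{Outlook}\label{sec:outlook}

The trees in Proposition~\ref{prop:sharp} and Theorem~\ref{thm:worst} have many taxa.
For a fixed small $N$ the best constants may be more favourable, and we have not determined them.

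For non-binary trees we showed that the thresholds on $\eps$ in Theorem~\ref{thm:main} are sharp, but we did not compute the worst-case probability.
If all roots have $r$ children, is it $\Phi_m(r\eps\sigma)+o(1)$ as $\eps\to0$?
Theorem~\ref{thm:main} gives the lower bound.

\end{document}
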